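# Multi-Class Scoring Disagreement as an $L_1$ Distance: A Short Proof of the Domain Adaptation Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Zhang, Deng, Tang, Zhang, and Jia that bounds the target error in unsupervised multi-class domain adaptation through the Multi-Class Scoring Disagreement (MCSD) divergence. Its original proof is a case analysis on matrices of margin violations. We show that MCSD becomes the ordinary $L_1$ distance once every score is passed through one nondecreasing function. In these coordinates, the distance to the one-hot label lies between the zero-one loss and the margin loss, so the theorem follows from the triangle inequality. The data-dependent version then needs a single uniform deviation estimate, and comes out with no complexity term for the source sample. Neither proof uses the sum-to-zero constraint.

## 1 Introduction

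A classifier is often trained on one distribution and used on another. Unsupervised domain adaptation (UDA) asks what can be guaranteed when only the first, the source, comes with labels. The classical answer [1], [2] bounds the error on the second, the target, by three terms: a source error, a divergence between the domains, and a term measuring how well the hypothesis space can serve both.

For multi-class scoring functions, Zhang, Deng, Tang, Zhang, and Jia [3] prove a bound of this form. Their divergence is built on the *Multi-Class Scoring Disagreement (MCSD)*, which compares two $K\times K$ matrices of margin violations. The bound is their Theorem 1, and its finite-sample version is their Theorem 2. The difficulty lies in two lemmas that relate MCSD to the zero-one and margin losses. They are proved by distinguishing the possible positions of the scores relative to $-\rho$, $0$, and $\rho$, where $\rho$ is the margin.

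In this paper we replace that analysis by a change of coordinates. The two score vectors and the label become the vertices of a triangle in $[0,1]^K$, and both lemmas follow from its triangle inequalities.

### 1.1 Relations with Existing Works

#### 1.1.1 Adaptation Bounds from Hypothesis Disagreement

Comparing a hypothesis with an ideal joint hypothesis through the triangle inequality is the method of Ben-David *et al.* [1]. Mansour *et al.* [2] treat general symmetric losses that obey this inequality. Zhang, Liu, Long, and Jordan [4] point out that the usual margin loss lacks these properties, and develop the margin disparity discrepancy for it. MCSD [3] continues that line with the absolute margins of Dogan *et al.* [5]. Later bounds, such as [6], [7], concern other divergences. We know of no earlier proof of the MCSD bounds besides the original.

The closest precursor of our argument is Proposition 3 of [3]. It writes MCSD as a sum of $K$ scalar distances, and serves there to motivate surrogates such as the $L_1$ distance between softmax outputs of Saito *et al.* [8]. We repeat its count of matrix entries. What we add is that each scalar distance equals $|g(a)-g(b)|$ for a monotone $g$, and that this $g$ also controls both losses.

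#### 1.1.2 Data-Dependent Bounds

In [2], [3], [4], a bound between distributions is proved first, and its terms are then estimated from samples. In their PAC-Bayesian bound for the zero-one loss, Sicilia *et al.* [9] instead compare the two samples directly and generalize on the target side only. We use this order of steps with Rademacher complexity.

### 1.2 Contributions

- We prove Theorem 1 of [3] from one elementary proposition and the triangle inequality, quoting no other result. The proof covers every $K\ge2$ and does not need the scores to sum to zero.
- We prove a stronger form of Theorem 2 of [3] from the same triangle and three textbook inequalities. The source complexity term, whose coefficient was quadratic in $K$, disappears.

## 2 The MCSD Bounds for Multi-Class Domain Adaptation

This section recalls the setting of [3], introduces the change of coordinates, and states the two bounds. The proofs are in Appendices A and B.

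### 2.1 Learning Setup

Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$. Let $P$ and $Q$ be the source and target distributions on $\mathcal X\times\mathcal Y$, with marginals $P_x$ and $Q_x$. Let $\mathcal F$ be a nonempty space of scoring functions $f:\mathcal X\to\mathbb R^K$. Each $f$ predicts a label $h_f(x)\in\arg\max_k f_k(x)$, with any rule for ties. Its target error is
$$\mathcal E_Q(h_f):=\mathbb E_{(x,y)\sim Q}\,\mathbb I[h_f(x)\ne y].$$
The constraint $\sum_k f_k=0$ of [3] may be imposed but is never used. As usual, all functions and suprema that occur are assumed measurable.

We write $e_y$ for the $y$-th standard basis vector of $\mathbb R^K$. For both vectors and matrices, $\|\cdot\|_1$ is the sum of the absolute values of the entries.

### 2.2 Domain Divergence and Adaptation Bound

#### 2.2.1 The Existing Measure of Domain Divergence

Fix $\rho>0$, and let $\Phi_\rho(a):=\min\{1,\max\{0,1-a/\rho\}\}$ be the ramp loss. The next two definitions are those of [3].

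**Definition 1 (Margin violations).** For $u\in\mathbb R^K$, the matrix $M^{(\rho)}(u)\in[0,1]^{K\times K}$ has entries
$$M^{(\rho)}_{k,y}(u):=\begin{cases}\Phi_\rho(u_k),&k=y,\\ \Phi_\rho(-u_k),&k\ne y.\end{cases}$$
The margin loss at the label $y$ is the sum of column $y$,
$$L^{(\rho)}(u,y):=\Phi_\rho(u_y)+\sum_{k\ne y}\Phi_\rho(-u_k)\in[0,K].$$
For a distribution $D$ on $\mathcal X\times\mathcal Y$, put $\mathcal E^{(\rho)}_D(f):=\mathbb E_{(x,y)\sim D}L^{(\rho)}(f(x),y)$.

**Definition 2 (MCSD and MCSD divergence).** For distributions $D_x,P_x,Q_x$ on $\mathcal X$,
$$\mathrm{MCSD}^{(\rho)}_{D_x}(f',f''):=\frac1K\,\mathbb E_{x\sim D_x}\big\|M^{(\rho)}(f'(x))-M^{(\rho)}(f''(x))\big\|_1,$$
$$d^{(\rho)}_{MCSD}(P_x,Q_x):=\sup_{f',f''\in\mathcal F}\Big[\mathrm{MCSD}^{(\rho)}_{Q_x}(f',f'')-\mathrm{MCSD}^{(\rho)}_{P_x}(f',f'')\Big].$$

As in [3], let $f^*$ minimize $\mathcal E^{(\rho)}_P+\mathcal E^{(\rho)}_Q$ over $\mathcal F$, and set
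$$\lambda:=\mathcal E^{(\rho)}_P(f^*)+\mathcal E^{(\rho)}_Q(f^*).$$

#### 2.2.2 The Proposed Coordinates and the Adaptation Bound

Consider the two ramps $\alpha(a):=1-\Phi_\rho(a)$ and $\beta(a):=\Phi_\rho(-a)$. Each rises linearly from $0$ to $1$ and is constant elsewhere. The ramp $\alpha$ rises on $[0,\rho]$ and $\beta$ on $[-\rho,0]$, so $\alpha\le\beta$.

**Definition 3 (Score transform).** Let
$$g:=\frac1K\,\alpha+\frac{K-1}K\,\beta,$$
and apply $g$ to vectors coordinatewise.

As an average of the two ramps, $g$ is nondecreasing and $1/\rho$-Lipschitz, and
$$0\le\alpha\le g\le\beta\le1.\tag{1}$$

**Proposition 1.** *Let $u,v\in\mathbb R^K$, $y\in\mathcal Y$, and $j\in\arg\max_k u_k$. Then*
$$\frac1K\big\|M^{(\rho)}(u)-M^{(\rho)}(v)\big\|_1=\|g(u)-g(v)\|_1,\tag{2}$$
$$\mathbb I[j\ne y]\le\|g(u)-e_y\|_1\le L^{(\rho)}(u,y).\tag{3}$$

One norm thus measures both the disagreement and the error, and the main theorem of [3] follows.

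**Theorem 1 ([3, Theorem 1]).** *Every $f\in\mathcal F$ satisfies*
$$\mathcal E_Q(h_f)\le\mathcal E^{(\rho)}_P(f)+d^{(\rho)}_{MCSD}(P_x,Q_x)+\lambda.\tag{4}$$

### 2.3 A Data-Dependent Adaptation Bound

Let $\mathcal S$ consist of $n_s$ i.i.d. draws from $P$, with empirical distribution $\widehat P$. Let $\mathcal T$ consist of $n_t$ i.i.d. draws from $Q_x$, with empirical distribution $\widehat Q_x$.

**Definition 4 (Rademacher complexity [10]).** For a class $\mathcal G$ of real functions and a sample $\mathcal Z=(z_1,\dots,z_m)$,
$$\widehat{\mathfrak R}_{\mathcal Z}(\mathcal G):=\frac1m\,\mathbb E_\sigma\sup_{\gamma\in\mathcal G}\sum_{i=1}^m\sigma_i\gamma(z_i),$$
where the $\sigma_i$ are independent uniform signs. We also write $\Pi_1(\mathcal F):=\{f_k:f\in\mathcal F,\ k\in\mathcal Y\}$.

**Theorem 2.** *Let $0<\delta<1$. With probability at least $1-2\delta$, every $f\in\mathcal F$ satisfies*
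$$\mathcal E_Q(h_f)\le\mathcal E^{(\rho)}_{\widehat P}(f)+d^{(\rho)}_{MCSD}(\widehat P_x,\widehat Q_x)+\lambda+\varepsilon_s+\varepsilon_t,\tag{5}$$
*where*
$$\varepsilon_s:=K\sqrt{\frac{\log(1/\delta)}{2n_s}},\qquad \varepsilon_t:=\frac{2K}\rho\,\widehat{\mathfrak R}_{\mathcal T}(\Pi_1(\mathcal F))+3K\sqrt{\frac{\log(2/\delta)}{2n_t}}.$$

Theorem 2 of [3] asserts (5) with probability at least $1-3\delta$, and with $\varepsilon_s,\varepsilon_t$ replaced by
$$\varepsilon_s':=\frac{2K^2+4K}\rho\,\widehat{\mathfrak R}_{\mathcal S}(\Pi_1(\mathcal F))+6K\sqrt{\frac{\log(4/\delta)}{2n_s}},$$
$$\varepsilon_t':=\frac{4K}\rho\,\widehat{\mathfrak R}_{\mathcal T}(\Pi_1(\mathcal F))+3K\sqrt{\frac{\log(4/\delta)}{2n_t}}.$$
Rademacher complexities are nonnegative, because $\mathbb E_\sigma\sup\ge\sup\mathbb E_\sigma=0$. Hence $\varepsilon_s\le\varepsilon_s'$ and $\varepsilon_t\le\varepsilon_t'$, and our Theorem 2 implies the original statement.

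## 3 Connecting with the Original Proof

Table 1 shows what replaces each part of the argument in [3].

**Table 1.** The steps of the two proofs.

| Step | Proof in [3] | Present proof |
|---|---|---|
| Error $\le$ MCSD $+$ margin loss | Lemma A.1, with nine cases and subcases | Proposition 1 and a triangle inequality |
| MCSD $\le$ sum of margin losses | Lemma A.2, with cases on columns and signs | Another side of the same triangle |
| Uniform deviation estimates | Three, two of them over pairs of hypotheses | One, over single hypotheses |
| Rademacher calculations | Two | One |
| Sum-to-zero constraint | Used | Not used |

The present proof also closes a small gap for two classes. Case 3 of Lemma A.1 in [3] uses $K-2f'_y(x)/\rho\ge1$ when $f'_y(x)\le\rho$. This is valid for $K\ge3$, but fails for $K=2$, $y=1$, and $f'(x)=(\rho,-\rho)$. The lemma itself remains true, since the derivation of (6) below works with any $f'$ in place of $f^*$.

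## 4 Conclusion

After a monotone transform of the scores, MCSD is an expected $L_1$ distance, and the distance to the label lies between the two losses of interest. The MCSD bound is therefore an instance of the triangle argument of [1]. Running that argument between the samples gives a sharper data-dependent bound with less work.

## Appendix A: Proof of Theorem 1

**Proof of Proposition 1.** Row $k$ of $M^{(\rho)}(u)$ contains $1-\alpha(u_k)$ once and $\beta(u_k)$ in its other $K-1$ places. Its contribution to $\|M^{(\rho)}(u)-M^{(\rho)}(v)\|_1$ is therefore
$$|\alpha(u_k)-\alpha(v_k)|+(K-1)\,|\beta(u_k)-\beta(v_k)|=K\,|g(u_k)-g(v_k)|.$$
Equality holds because $\alpha$ and $\beta$ are both nondecreasing, so the two differences cannot have opposite signs. Summing over $k$ gives (2).

Since $0\le g\le1$,
$$\|g(u)-e_y\|_1=1-g(u_y)+\sum_{k\ne y}g(u_k).$$
By (1), this is at most $1-\alpha(u_y)+\sum_{k\ne y}\beta(u_k)=L^{(\rho)}(u,y)$. If $j\ne y$, it is at least $1-g(u_y)+g(u_j)\ge1$, because $u_j\ge u_y$. This proves (3). $\square$

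**Proof of Theorem 1.** Put $\Delta_f(x):=\|g(f(x))-g(f^*(x))\|_1$. By (2), $\mathbb E_{D_x}\Delta_f=\mathrm{MCSD}^{(\rho)}_{D_x}(f,f^*)$ for every distribution $D_x$. By (3) and the triangle inequality for the points $g(f(x))$, $g(f^*(x))$, and $e_y$, every pair $(x,y)$ satisfies
$$\mathbb I[h_f(x)\ne y]\le\Delta_f(x)+L^{(\rho)}(f^*(x),y),\tag{6}$$
$$\Delta_f(x)\le L^{(\rho)}(f(x),y)+L^{(\rho)}(f^*(x),y).\tag{7}$$
Applying (6), Definition 2, and (7) in turn gives
$$\begin{aligned}
\mathcal E_Q(h_f)&\le\mathbb E_{Q_x}\Delta_f+\mathcal E^{(\rho)}_Q(f^*)\\
&\le\mathbb E_{P_x}\Delta_f+d^{(\rho)}_{MCSD}(P_x,Q_x)+\mathcal E^{(\rho)}_Q(f^*)\\
&\le\mathcal E^{(\rho)}_P(f)+d^{(\rho)}_{MCSD}(P_x,Q_x)+\lambda.\qquad\square
\end{aligned}$$

## Appendix B: Proof of Theorem 2

We use three standard inequalities. In the first two, $\mathcal Z$ is an i.i.d. sample of size $m$ from a distribution $D$, its empirical distribution is $\widehat D$, and $0<\delta<1$.

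**Lemma B.1 (Hoeffding [11]).** *For a fixed function $\gamma$ with values in $[0,K]$, with probability at least $1-\delta$,*
$$\mathbb E_{\widehat D}\gamma\le\mathbb E_D\gamma+K\sqrt{\frac{\log(1/\delta)}{2m}}.$$

**Lemma B.2 (Rademacher bound [10, Theorem 3.1], rescaled).** *For a fixed class $\mathcal G$ of functions with values in $[0,K]$, with probability at least $1-\delta$, every $\gamma\in\mathcal G$ satisfies*
$$\mathbb E_D\gamma\le\mathbb E_{\widehat D}\gamma+2\widehat{\mathfrak R}_{\mathcal Z}(\mathcal G)+3K\sqrt{\frac{\log(2/\delta)}{2m}}.$$

**Lemma B.3 (Contraction [12, Lemma 26.9]).** *If $\phi_1,\dots,\phi_m:\mathbb R\to\mathbb R$ are $c$-Lipschitz and $A\subseteq\mathbb R^m$ is nonempty, then*
$$\mathbb E_\sigma\sup_{a\in A}\sum_{i}\sigma_i\phi_i(a_i)\le c\,\mathbb E_\sigma\sup_{a\in A}\sum_{i}\sigma_ia_i.$$

**Proof of Theorem 2.** The function $f^*$ does not depend on the samples. Hence $\mathcal G:=\{\Delta_f:f\in\mathcal F\}$ is a fixed class, with values in $[0,K]$. Write $\mathcal T=(x_1,\dots,x_{n_t})$. Each map $a\mapsto|g(a)-g(f^*_k(x_i))|$ is $1/\rho$-Lipschitz. Taking the supremum separately in each coordinate and applying Lemma B.3 gives
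$$\widehat{\mathfrak R}_{\mathcal T}(\mathcal G)\le\sum_{k=1}^K\frac1{n_t}\,\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_{i=1}^{n_t}\sigma_i\big|g(f_k(x_i))-g(f_k^*(x_i))\big|\le\frac K\rho\,\widehat{\mathfrak R}_{\mathcal T}(\Pi_1(\mathcal F)).$$

Apply Lemma B.2 to $\mathcal G$ on $\mathcal T$, and Lemma B.1 to the single function $(x,y)\mapsto L^{(\rho)}(f^*(x),y)$ on $\mathcal S$. By the union bound, with probability at least $1-2\delta$,
$$\mathbb E_{Q_x}\Delta_f\le\mathbb E_{\widehat Q_x}\Delta_f+\varepsilon_t\ \text{ for all }f\in\mathcal F,\qquad \mathcal E^{(\rho)}_{\widehat P}(f^*)\le\mathcal E^{(\rho)}_P(f^*)+\varepsilon_s.$$
On this event, (6), Definition 2, and (7) give, for every $f\in\mathcal F$,
$$\begin{aligned}
\mathcal E_Q(h_f)&\le\mathbb E_{\widehat Q_x}\Delta_f+\mathcal E^{(\rho)}_Q(f^*)+\varepsilon_t\\
&\le\mathbb E_{\widehat P_x}\Delta_f+d^{(\rho)}_{MCSD}(\widehat P_x,\widehat Q_x)+\mathcal E^{(\rho)}_Q(f^*)+\varepsilon_t\\
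&\le\mathcal E^{(\rho)}_{\widehat P}(f)+\mathcal E^{(\rho)}_{\widehat P}(f^*)+d^{(\rho)}_{MCSD}(\widehat P_x,\widehat Q_x)+\mathcal E^{(\rho)}_Q(f^*)+\varepsilon_t\\
&\le\mathcal E^{(\rho)}_{\widehat P}(f)+d^{(\rho)}_{MCSD}(\widehat P_x,\widehat Q_x)+\lambda+\varepsilon_s+\varepsilon_t.\qquad\square
\end{aligned}$$
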